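# The Price of Constant Memory in Online Meta-Learning with Hidden Task Boundaries: Tight Bounds for Deterministic Coordinate-Free Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Sow, Lin, Liang and Zhang showed that an online meta-learner with constant memory can attain task-averaged regret of order $\sigma^2/\varepsilon$ without being told the task boundaries. Here $\sigma$ measures task dissimilarity, adaptation is a $\rho$-contraction, and $\varepsilon=1-\rho^2$. Their analysis assumes a gap in the losses that exposes each task switch. We determine what is lost without that gap. We consider smooth, possibly nonconvex losses and deterministic coordinate-free learners that adapt once per round and store $m$ models besides a given pre-trained one. For each fixed $m\ge2$, small $\varepsilon$, sufficiently many tasks and dimension at least $m+2$, the minimax regret is of order
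$$\frac{\sigma^2}{\varepsilon}\Big(\log\frac1\varepsilon\Big)^{2/3}\Big(\log\log\frac1\varepsilon\Big)^{1/3},$$
where $\sigma$ is measured from the pre-trained model. Our lower bound covers every $m$, and shows that such learners need $\Omega(\log(1/\varepsilon))$ models to recover the rate $\sigma^2/\varepsilon$.

## 1 Introduction

An online meta-learner faces a stream of related tasks and adapts a shared model to each of them. In practice it may not know when a task ends, and it may have room for only a few models. Sow et al. [1] address both difficulties with LEEDS, which keeps two models and resets one whenever its loss crosses a threshold. Their Theorem 4.5, for an idealized meta update, bounds the task-averaged regret by $O(\sigma_*^2/(1-\rho^2))$ plus vanishing terms, where $\sigma_*^2$ is the variance of the task optima.

Three of their assumptions concern optimization: a fixed point, contraction and smoothness. The fourth posits a uniform gap between the loss of an adapted model on its own task and on any other task. This gap can fail, for example when tasks are very similar or have different irreducible losses. Two questions follow. (1) *Can a better algorithm keep the same regret and constant memory without the gap?* (2) *If not, what is the best regret under constant memory?*

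We answer both for the deterministic coordinate-free learners of Section 2, which adapt once per round and are given a pre-trained model. Throughout,
$$\varepsilon=1-\rho^2,\qquad J=\log_2(1/\varepsilon),\qquad \Lambda(\mu)=\mu^{2/3}(\ln\mu)^{1/3},$$
and $\varepsilon$ is smaller than an absolute constant. Our contributions are the following.

(1) (**Lower bound**) Under the three optimization assumptions, with enough tasks and dimensions, every such learner storing $m$ models has worst-case regret $\Omega(\Lambda(2+J/m)\,\sigma^2/\varepsilon)$. This holds even if it remembers unboundedly many scalars. The main tool is an inequality that limits how many scales an $m$-dimensional memory can monitor.

(2) (**Matching algorithm**) Two stored models suffice for regret $O(\Lambda(J)\,\sigma^2/\varepsilon)$, which matches the lower bound for every fixed $m\ge 2$. The algorithm needs only $\rho$ and the pre-trained model, and it never looks at a loss.

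**Related Work: Online meta-learning.** Online meta-learning with known boundaries is studied in [2, 3, 4], and task-agnostic methods appear in [1, 5]. Khodak et al. [3] prove a lower bound on task-averaged regret for convex Lipschitz losses. It involves neither memory nor hidden boundaries. We know of no earlier memory lower bound in the contraction model of [1].

**Tracking.** The standard analysis of iterating time-varying contractions (see [6, 7]) needs no loss gap, but here it gives only $O(\sigma^2/\varepsilon^2)$. Gafni et al. [8] establish a logarithmic price for change points under noisy observations. Our observations are noiseless.

**Memory in online learning.** Adaptive-regret algorithms usually run logarithmically many learners [9]. Lu and Hazan [10] reduce this number at some cost in regret, and prove a limitation of their own recursion technique. Peng and Rubinstein [11] bound the number of bits needed for prediction with experts.

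**Ideas we borrow.** Answering in a direction orthogonal to the learner's vectors is a classical device [12], used against subspace methods for a fixed objective in [13]. Our auditor adapts the restart schedule of Luby, Sinclair and Zuckerman [14], together with the usual perceptron distance argument.

## 2 Background and Problem Formulation

**Background.** There are $T$ tasks, each occupying an interval of rounds of arbitrary finite length. Task $t$ has an optimum $u_t\in\mathbb R^d$, and $t(r)$ denotes the task of round $r$. In round $r$ the learner chooses a starting model $x_r$ and applies the adaptation map $U_r$ once. The result $\phi_r=U_r(x_r)$ is evaluated by the loss $f_r$. As in [1, 3], the task-averaged regret is
$$\mathbf R_{\rm avg}=\frac1T\sum_r\big(f_r(\phi_r)-f_r(u_{t(r)})\big).$$
Neither the boundaries nor the optima are revealed.

*Pre-trained model.* The learner is given a model $\theta$ with $\frac1T\sum_t\|u_t-\theta\|^2\le\sigma^2$. We place $\theta$ at the origin. Note that $\sigma_*\le\sigma$. The analysis in [1] instead learns the mean of the optima from their revealed values. If $\theta$ is that mean, one can take $\sigma=\sigma_*$.

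**Learners with bounded memory.** An *$m$-model learner* holds $m$ vectors, initially zero, and an unlimited record of real numbers. In each round:

1. It chooses $x_r$ as a linear combination of the stored vectors.
2. It receives $\phi_r$, and the values and gradients of $f_r$ at $x_r$ and $\phi_r$. The values, and all inner products among stored and received vectors, enter the record.
3. It replaces its vectors by $m$ linear combinations of the stored and received vectors.

All coefficients are arbitrary deterministic functions of the record and the problem parameters. This is what we mean by *coordinate-free*. The class allows momentum, averaging, projections onto balls, and resets triggered by any statistic of the record. It excludes randomization, coordinatewise operations, and further queries within a round.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

## 3 Proposed Algorithm without a Loss Gap

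The algorithm keeps a task model $z$ and an auxiliary model $w$. Playing a large $z$ is costly if it was built up by many short tasks whose optima are near the origin. The algorithm therefore uses $w$ to collect evidence that $\sum_t\|u_t\|^2$ is large enough to pay for playing $z$.

**Information from one adaptation:** If $U_r$ is a $\rho$-contraction fixing $u_{t(r)}$, then $u_{t(r)}$ lies in
$$B_r=\{u:\|\phi_r-u\|\le\rho\|x_r-u\|\}.$$
This is the ball with center $o_r=x_r+(\phi_r-x_r)/\varepsilon$ and radius $\rho\|x_r-o_r\|$.

**The auditor:** The auditor holds a number $N$, initially $0$, and at most one open *job*, initially none. A job has a size $c$, a vector and a progress counter. Given a margin $\gamma>0$, the auditor *proposes* a vector $w$. Its state changes only if it is then *fed* a ball $B_r$ with $\operatorname{dist}(w,B_r)\ge\gamma$. Below, powers of two may have negative exponents.

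- If a job of size $c>\gamma^2$ is open, the auditor proposes the job's vector. When fed, it projects this vector onto $B_r$ and then onto $\{v:\|v\|^2\le c\}$. It adds $\gamma^2$ to the progress, and closes the job once the progress is at least $c$.
- Otherwise it proposes $0$. When fed, it takes the largest power of two $g\le\gamma^2$ and *raises* $N$ to the next strictly larger multiple of $g$. It discards any open job and opens one with vector $0$ and progress $0$. The new size is twice the largest power of two dividing $N$.

**Update of the task model:** Set
$$K=\lceil48/\varepsilon\rceil,\quad i_0=\lceil\log_2J\rceil,\quad \beta_*=\frac{\Lambda(J)}{2J},\quad \ell=i_0+\lceil\beta_*^{-2}\rceil,\quad \beta_j=\beta_*\varepsilon^{2^{1-j}}.$$
A *probe* with weight $\beta\in(0,1)$ sets $\alpha=1-\beta$ and uses the margin
$$\gamma^2=\frac{\varepsilon\beta\|z\|^2}{8(2\alpha+\varepsilon)}.\tag{1}$$
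It obtains the proposal $w$ and plays $x_r=\beta z+\alpha w$. If $\operatorname{dist}(w,B_r)\ge\gamma$, it feeds the auditor. Otherwise it *fails*.

**Algorithm 1 (audited adaptation).** Begin a *phase* with $z=0$ and a fresh auditor. For *blocks* $i=1,2,\dots$:

1. Set $s_i=\|z\|$. If $i>i_0$, take a fresh auditor.
2. Perform the following *step* $K$ times.
   - (a) If $i\le i_0$, probe with weights $\beta_1,\dots,\beta_\ell$ in order. If $i>i_0$, probe once with weight $1-2^{-i}$. Stop probing after a failure, and skip all remaining probes whenever $\|z\|^2\le8N$.
   - (b) If no probe failed, play a *full round* $x_r=z$.
   - (c) Project $z$ onto the ball of the last round.
   - (d) If $i\ge2$, begin a new phase in either of two cases: $\|z\|\notin[s_i/2,2s_i]$, or at least $K/2$ probes have failed in this block.

All projections are linear combinations of $z$, the job's vector and $\phi_r$, with coefficients determined by inner products. Thus Algorithm 1 is a 2-model learner.

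## 4 Theoretical Results

We keep the first three assumptions of [1] and drop its loss gap.

**Assumption 4.1.** The optimum $u_{t(r)}$ minimizes $f_r$ and is a fixed point of $U_r$.

**Assumption 4.2.** Every $U_r$ is $\rho$-Lipschitz, where $\rho<1$.

**Assumption 4.3.** Every $f_r$ is $L$-smooth.

As in [1], convexity is not assumed. With known boundaries, restarting from $\theta$ at each task gives $\mathbf R_{\rm avg}\le L\sigma^2/(2\varepsilon)$ with one stored model. In the next two theorems, $c_0,C_0,\varepsilon_0$ are positive absolute constants.

**Theorem 4.4.** *Let $\varepsilon\le\varepsilon_0$, $m\ge1$, $d\ge m+2$, $T\ge C_0/\varepsilon$ and $L,\sigma>0$. For every $m$-model learner there is a stream of $T$ tasks satisfying Assumptions 4.1–4.3, with $\frac1T\sum_t\|u_t\|^2\le\sigma^2$ and $\max_t\|u_t\|\le\sigma/\sqrt\varepsilon$, on which*
$$\mathbf R_{\rm avg}\ge c_0\,\frac{L\sigma^2}{\varepsilon}\,\Lambda\Big(2+\frac Jm\Big).$$

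**Theorem 4.5.** *Let $\varepsilon\le\varepsilon_0$. On every stream satisfying Assumptions 4.1–4.3, in any dimension, Algorithm 1 has*
$$\mathbf R_{\rm avg}\le C_0\,\frac{L\,\Lambda(J)}{\varepsilon}\cdot\frac1T\sum_t\|u_t\|^2.$$

Hence, in the range of Theorem 4.4 and for each fixed $m\ge2$, the minimax regret of $m$-model learners is
$$\Theta_m\!\left(\frac{L\sigma^2}{\varepsilon}\,J^{2/3}(\ln J)^{1/3}\right).$$
Regret $O(L\sigma^2/\varepsilon)$ requires $m=\Omega(J)$. The lower bound persists as $T\to\infty$ with bounded optima, so a vanishing term such as the $\log T/T$ of [1] cannot absorb it. It does not contradict [1], where the loss gap supplies an additional signal.

Intuitively, the rate comes from the following balance. Take $\|z\|=1$ and $\mu=2+J/m$. A probe at $\beta z$ costs $\beta^2$ on short tasks and certifies about $\varepsilon\beta/\mu$ of $\sum_t\|u_t\|^2$, an overhead of $\beta\mu$. Before it can test $z$ cheaply, the learner must play about $\ln(1/\beta)/\varepsilon$ full rounds. Paying for them with probes delays a long task by a factor $\ln(1/\beta)/\beta^2$. The two overheads meet at $\Lambda(\mu)$.

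## 5 Conclusions

For deterministic coordinate-free learners with one adaptation per round and a fixed number $m\ge2$ of stored models, removing the loss gap costs a factor of order $J^{2/3}(\ln J)^{1/3}$. We have not shown that the lower bound is tight for $m=1$ or for $m$ growing with $J$. Our hard instances use nonconvex losses with unknown minimum values, and our algorithm does not learn $\theta$. Convex losses, randomized learners and learning $\theta$ are not settled here.

## References

[1] D. Sow, S. Lin, Y. Liang, J. Zhang. Algorithm design for online meta-learning with task boundary detection. arXiv:2302.00857.

[2] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML 2019.

[3] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML 2019.

[4] D. A. E. Acar, R. Zhu, V. Saligrama. Memory efficient online meta learning. ICML 2021.

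[5] M. Caccia et al. Online fast adaptation and knowledge accumulation (OSAKA): a new approach to continual learning. NeurIPS 2020.

[6] A. Bernstein, E. Dall'Anese. Asynchronous and distributed tracking of time-varying fixed points. arXiv:1804.09768.

[7] H. Hadiji, S. Sachs, C. Guzmán. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059.

[8] T. Gafni, G. Iyengar, A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406.

[9] E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. ICML 2009.

[10] Z. Lu, E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646.

[11] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

[12] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT 2008.

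[13] I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

[14] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters 47, 1993.

# Supplementary Material

- Appendix A proves the inequality for memories of bounded dimension.
- Appendix B proves Theorem 4.4.
- Appendix C proves Theorem 4.5.

## A How Many Scales a Memory Can Monitor

Let $W_1$ be a Euclidean space and $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$. Consider subspaces $W_1,\dots,W_{n+1}$ of the orthogonal sum $W_1\oplus\mathbb R^n$ with
$$\dim W_r\le m,\qquad W_{r+1}\subseteq W_r+\operatorname{span}(e_r).\tag{2}$$
Let $P_r$ be the orthogonal projection onto $W_r$. For $y\in\mathbb R^n$, write $y_I=\sum_{r\in I}y_re_r$.

The *greedy partition at level $E$* starts at $a=1$. The interval starting at $a$ is $[a,b)$, where $b\le n+1$ is the first index with $\|P_by_{[a,b)}\|^2\ge E$. The next interval starts at $b$. If no such $b$ exists, the remaining indices form one unfinished interval. Let $n_E$ count the finished intervals. Clearly $En_E\le\|y\|^2$.

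**Lemma A.1.** *If $0<y_r^2\le1$ for all $r$, then $\sum_{E\in\{8,16,32,\dots\}}E\,n_E\le2^{15}m\|y\|^2$.*

*Proof.* Put $\tau_r=\sum_{j<r}y_j^2$ and $H=\|y\|^2$. Let $A_r$ project onto $W_1+\operatorname{span}(e_j:j<r)$, and let $Q_r=P_r+\mathrm{Id}-A_r$. The projections $A_r$ increase, the projections $Q_r$ decrease by (2), and $Q_rA_r=A_rQ_r=P_r$.

For $s\in[0,H]$, let $Q(s)=Q_r$ and $A(s)=A_r$, where $r$ is the least index with $\tau_r\ge s$. For $s>H$, let $Q(s)=0$ and $A(s)=\mathrm{Id}$.

*Step 1: a total budget.* A *cell* is a pair $(s,h)$, where $h\in\{1,2,4,\dots\}$ and $s\ge0$ is a multiple of $h/4$. Define
$$\Pi(s,h)=Q(s+h/4)-Q(s+2h),\qquad \omega(s,h)=\operatorname{tr}\big(\Pi(s,h)A(s)\big)=\|\Pi(s,h)A(s)\|_F^2.$$
By monotonicity,
$$h\,\omega(s,h)\le8\int_s^{s+h/8}\operatorname{tr}\big[(Q(s'+h/8)-Q(s'+2h))A(s')\big]\,ds'.$$
For fixed $h$ the ranges of integration are disjoint. Telescoping gives $\sum_h(Q(s'+h/8)-Q(s'+2h))\preceq4Q(s')$. Since $\operatorname{tr}(Q(s')A(s'))$ is at most $m$, and vanishes for $s'>H$,
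$$\sum_{\text{cells}}h\,\omega(s,h)\le32mH.\tag{3}$$

*Step 2: assigning intervals to cells.* Fix a finished interval $[a,b)$ at level $E$. Let $c$ be the largest index with $\tau_b-\tau_c\ge E/8$. Then $\tau_b-\tau_c\le E/8+1\le E/4$, so $a<c<b$. Put
$$v=y_{[a,c)},\qquad F(h)=\|Q(\tau_c+h)v\|^2.$$
The function $F$ is nonincreasing and eventually zero. The greedy rule gives $F(0)<E$. Moreover,
$$F(E/8)\ge\|P_bv\|^2\ge\big(\sqrt E-\sqrt{E/4}\big)^2=E/4.$$
Choose $h\in\{E/8,E/4,E/2,\dots\}$ to maximize $\sqrt h\,F(h)$, and put $X=8h/E$. Then
$$F(h)\ge\frac{E}{4\sqrt X},\qquad F(2h)\le\frac{F(h)}{\sqrt2},\qquad F(h/2)\le4F(h).$$
When $h=E/8$, the last inequality follows from $F(0)<E$.

Assign the interval to the cell $(s,h)$ with $s\in[\tau_c+h/2,\tau_c+3h/4)$. Write $\Pi,\omega$ for the quantities of this cell. Then
$$\|\Pi v\|^2\ge F(h)-F(2h)\ge\frac{F(h)}4\ge\frac{E}{16\sqrt X}.\tag{4}$$
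Since $A(s)v=v$, we have $\Pi v=\Pi A(s)Q(s)v$. Hence $\|\Pi v\|^2\le\omega F(h/2)\le4\omega F(h)$. Comparison with (4) gives $\omega\ge1/16$.

*Step 3: multiplicity.* Suppose $k\ge1$ intervals of level $E$ are assigned to $(s,h)$. Their vectors $v_1,\dots,v_k$, in time order, are orthogonal and lie in the range of $A(s)$. Thus $\sum_j\|\Pi v_j\|^2/\|v_j\|^2\le\omega$. Their times $\tau_c$ lie in a window of length $h/4$, so $\sum_{j\ge2}\|v_j\|^2\le h/4$. By Cauchy–Schwarz and (4),
$$(k-1)^2\le\frac h4\cdot\frac{16\sqrt X\,\omega}{E}=\frac{\omega X^{3/2}}2.$$
Because $\omega\ge1/16$, this gives $k\le20\,\omega X^{3/4}$.

Different levels correspond to different $X\in\{1,2,4,\dots\}$. The cell therefore contributes at most $160\,h\omega\sum_XX^{-1/4}\le2^{10}h\omega$ to $\sum_EEn_E$. Now apply (3). ∎

## B Proof of Theorem 4.4

We build one sequence of observations with two explanations: a single long task, or many short tasks near the origin. At least one explanation makes the learner's behavior expensive.

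### B.1 Realizing a sequence of observations

Fix a state of the learner, and let $W_1$ be the span of its stored vectors. A *rehearsal* runs the learner in $W_1\oplus\mathbb R^n$. In round $r$, with stored span $W_r$, it returns some $\phi_r\in W_r+\operatorname{span}(e_r)$, loss values $L/8$ and zero gradients. These spans satisfy (2).

**Lemma B.1.** *Fix a rehearsal, a vector $y$, and a partition of the rounds into intervals. Suppose each interval $I=[a,b)$ has a number $\nu_I$ with*
$$\|P_ry_{[a,r)}\|^2+y_r^2\le\nu_I\qquad(r\in I).$$
*Then there are $u_I\in\mathbb R^d$ with $\|u_I\|^2=\nu_I$, and linear isometries $\Psi_r:W_r+\operatorname{span}(e_r)\to\mathbb R^d$, with the following properties. Given the responses $\Psi_r\phi_r$ and the same loss feedback, the learner plays $\Psi_rx_r$. Moreover,*
$$\langle\Psi_rv,u_I\rangle=\langle v,y_{[a,r]}\rangle\qquad\big(r\in I,\ v\in W_r+\operatorname{span}(e_r)\big).$$

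*Proof.* We use induction on $r$. On $W_r$, let $\Psi_r$ be the restriction of $\Psi_{r-1}$, or the inclusion if $r=1$. If $r$ begins an interval $I$, choose $u_I\perp\Psi_rW_r$ with the required norm.

In all cases, the projection of $u_I$ onto $\Psi_rW_r$ is $\Psi_rP_ry_{[a,r)}$. The remaining component of $u_I$ has norm at least $|y_r|$, and $(\Psi_rW_r)^\perp$ has dimension at least two. So this complement contains a unit vector whose inner product with $u_I$ is $y_r$. Take it as $\Psi_re_r$.

The learner then records the same numbers as in the rehearsal, and chooses the same coefficients. ∎

From now on we suppress $\Psi_r$. Our responses have the form
$$\phi_r=(1-\varepsilon)x_r+\varepsilon\zeta_r+b_re_r,\qquad\zeta_r\in W_r,\quad b_r>0.$$
Let $u$ be the current optimum, so that $\langle e_r,u\rangle=y_r$. Expanding squares shows that $\|\phi_r-u\|\le\rho\|x_r-u\|$ is equivalent to
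$$2b_ry_r\ge b_r^2+\varepsilon\Gamma,\qquad\Gamma=\|u-\zeta_r\|^2-(1-\varepsilon)\|x_r-\zeta_r\|^2.\tag{5}$$
We will also use the bound
$$\Gamma\le\|u\|^2-2\langle\zeta_r,u\rangle+2\langle\zeta_r,x_r\rangle+\varepsilon\|x_r-\zeta_r\|^2.\tag{6}$$

Suppose (5) holds. Then $x_r\ne u$, because $\phi_r\neq x_r$. Put $\delta_r=\min\{1,\|\phi_r-u\|\}$ and define
$$U_r(v)=u+\frac{\langle v-u,x_r-u\rangle}{\|x_r-u\|^2}(\phi_r-u),\qquad f_r(v)=\frac L8-\frac{L\delta_r^2}{8}\Big(1-\frac{\|v-u\|^2}{\delta_r^2}\Big)_+^2.$$
If $\delta_r=0$, let $f_r\equiv L/8$.

The map $U_r$ is $\rho$-Lipschitz, fixes $u$, and sends $x_r$ to $\phi_r$. The loss $f_r$ is continuously differentiable and minimized at $u$. Its Hessian, where defined, has eigenvalues in $[-L,L/2]$, so it is $L$-smooth. At $x_r$ and $\phi_r$ it has value $L/8$ and zero gradient. Thus the round satisfies all the assumptions, reproduces the rehearsal, and has regret $L\delta_r^2/8$.

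### B.2 One episode

Let
$$\mu=2+J/m,\qquad\Lambda=\Lambda(\mu),\qquad\eta=\frac{\Lambda}{8\mu}.$$
Then $\eta^2\Lambda=(\ln\mu)/64$ and $J^{-1/3}\lesssim\eta\le\mu^{-1/6}/8$. By taking $\varepsilon_0$ small, we may assume $\varepsilon^{1/4}\le\eta/4$ and $289\varepsilon\le\eta$.

We define a rehearsal together with vectors $y^{\rm L}$ and $y^{\rm S}$, for the long and short explanations. In round $r$, put
$$p_r=P_ry^{\rm L}_{[1,r)},\qquad g_r=1-\|p_r\|^2,\qquad\xi_r=\max\{\|x_r\|,\eta\}.$$
Call the round *bold* if $\|x_r\|>1/8$, and *timid* otherwise. Respond as follows.

| Round | $\zeta_r$ | $b_r$ | $y^{\rm L}_r$ | $y^{\rm S}_r$ |
|---|---|---|---|---|
| bold | $p_r$ | $\sqrt{\varepsilon g_r}$ | $b_r$ | $3\sqrt{\varepsilon/\eta}$ |
| timid, $\lVert p_r\rVert<1/4$ | $0$ | $\sqrt{\varepsilon\xi_r}$ | $\varepsilon/b_r$ | $34b_r$ |
| timid, $\lVert p_r\rVert\ge1/4$ | $4p_r/\lVert p_r\rVert^2$ | $\sqrt{\varepsilon\xi_r}$ | $0$ | $34b_r$ |

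The episode ends as soon as it contains $\lceil\Lambda/\varepsilon\rceil$ timid rounds or $k_0=\lfloor\ln\mu/(12\varepsilon)\rfloor$ bold rounds.

By (2), $g_{r+1}\ge g_r-(y_r^{\rm L})^2$. In the three rows, the right side is at least $(1-\varepsilon)g_r$, $1/2$ and $g_r$, respectively. Induction gives, throughout the episode,
$$g_r\ge\tfrac12(1-\varepsilon)^{k_0}\ge\tfrac12\mu^{-1/6}\ge\eta,\qquad\|p_r\|^2+(y_r^{\rm L})^2\le1.\tag{7}$$
The table is therefore well defined, and $\|\zeta_r\|\le16$.

**Lemma B.2.** *The episode can be realized by tasks with $\varepsilon\le\|u_t\|^2\le1$ such that $V=\sum_t\|u_t\|^2\lesssim1$ and the total regret is $\gtrsim L\Lambda V/\varepsilon$.*

*Proof. Case 1: the timid limit is reached.* By (7), Lemma B.1 applies to $y^{\rm L}$ with one interval and $\|u\|=1$. The projection of $u$ onto $W_r$ is $p_r$. We verify (5) row by row.

- In the first row, $\Gamma\le g_r$ and $2b_r^2=b_r^2+\varepsilon g_r$.
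- In the second, $\Gamma\le1$ and $2\varepsilon\ge b_r^2+\varepsilon$.
- In the third, (6) gives $\Gamma\le1-8+4+289\varepsilon\le-2$, while $b_r^2\le\varepsilon$.

In a timid round, $\|\phi_r\|\le1/8+16\varepsilon+\sqrt\varepsilon\le1/4$, so $\delta_r\ge3/4$. The regret is thus $\gtrsim L\Lambda/\varepsilon$, and $V=1$.

*Case 2: the bold limit is reached.* We use $y^{\rm S}$, with optima satisfying $\|u\|^2\le\sqrt\varepsilon$ and hence $\|u\|\le\eta/4$.

Any such optimum satisfies (5). In a bold round, $\Gamma\le4$ and $b_r^2\le\varepsilon$, while $2b_ry_r^{\rm S}\ge6\varepsilon$ by (7). In a timid round, (6) gives $\Gamma\le66\xi_r$, while $2b_ry_r^{\rm S}=68\varepsilon\xi_r$.

Define $d_r=\min\{1,\|x_r\|/2\}$ if $\|x_r\|\ge\eta$, and $d_r=0$ otherwise. Since
$$\|\phi_r-u\|\ge(1-\varepsilon)\|x_r\|-16\varepsilon-\eta/4,$$
we have $\delta_r\ge d_r$. So the regret is at least $LS/8$, where $S=\sum_rd_r^2$. Counting bold rounds for the lower bound, and all rounds for the upper bound, gives
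$$\ln\mu\lesssim\varepsilon S\lesssim\Lambda.\tag{8}$$
In every round, $(y_r^{\rm S})^2\lesssim\varepsilon d_r^2/\eta+\varepsilon\eta$. The episode has $\lesssim\Lambda/\varepsilon$ rounds, and $\eta\Lambda=\ln\mu/(64\eta)$. Therefore
$$\|y^{\rm S}\|^2\lesssim\varepsilon S/\eta+\eta\Lambda\lesssim\varepsilon S/\eta.\tag{9}$$

It remains to choose the tasks. Put $Y^2=1156\varepsilon/\eta$, so that $0<y_r^{\rm S}/Y\le1$. For small $\varepsilon_0$, at least $J/4$ powers of two $E\ge8$ satisfy $2EY^2\le\sqrt\varepsilon$. By Lemma A.1 applied to $y^{\rm S}/Y$, one of them has
$$Y^2En_E\le\min\{1,2^{17}m/J\}\,\|y^{\rm S}\|^2\lesssim\|y^{\rm S}\|^2/\mu.$$
Make each interval of its greedy partition a task. By the greedy rule, Lemma B.1 applies to $y^{\rm S}$ with $\nu_I=2EY^2\in[\varepsilon,\sqrt\varepsilon]$. Using (8), (9) and $\Lambda\sqrt\varepsilon\lesssim1$,
$$V\le2EY^2(n_E+1)\lesssim\frac{\varepsilon S}{\eta\mu}+\sqrt\varepsilon\lesssim\frac{\varepsilon S}{\Lambda}\lesssim1.$$
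Hence the regret $LS/8$ is $\gtrsim L\Lambda V/\varepsilon$. ∎

### B.3 Concatenating episodes

Scaling models by $\lambda$ and losses by $\lambda^2$ preserves $L$, $\rho$ and the class of learners. So we may assume $\sigma^2=\varepsilon$.

Run episodes, each from the learner's current state, until $\sum_t\|u_t\|^2\ge T\varepsilon/2$. Each episode adds at most an absolute constant to this sum. For $T\ge C_0/\varepsilon$ with $C_0$ large, the sum is then at most $T\varepsilon$. Each task contributes at least $\varepsilon$, so at most $T$ tasks have been used. Complete the stream with one-round tasks having optimum $0$, $U_r\equiv0$ and constant loss.

By Lemma B.2, the total regret is $\gtrsim L\Lambda T$. Thus $\mathbf R_{\rm avg}\gtrsim L\Lambda\sigma^2/\varepsilon$. Since the learner is deterministic, the whole stream can be fixed in advance. ∎

## C Proof of Theorem 4.5

### C.1 Probes and the auditor

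Fix a round, with played point $x$, ball $B$ and optimum $u\in B$. Let $v^+$ denote the projection of $v$ onto $B$.

**Lemma C.1.** *If $x=z$, then $\|z^+-u\|^2\le e^{-\varepsilon/6}\|z-u\|^2$. The same holds after a failed probe with $\|w\|\le\|z\|/2$. In that case also*
$$\|z^+-u\|^2\le\|z-u\|^2-\varepsilon\alpha\|z\|^2/24.$$

*Proof.* Let $B$ have center $o$ and radius $R$. If $\|v-o\|^2\ge(1+a)R^2+b$ with $a>0$ and $b\ge0$, then
$$\operatorname{dist}(v,B)^2\ge\frac{ab}{1+a},\qquad\|v^+-u\|^2\le\frac{\|v-u\|^2}{\sqrt{1+a}}.\tag{10}$$
The first bound holds because Cauchy–Schwarz gives $R+\sqrt{ab/(1+a)}\le\|v-o\|$. The second is trivial if $R=0$. Otherwise put $\lambda=R/\|v-o\|$, and note that
$$\|v^+-u\|^2=\lambda\|v-u\|^2+(1-\lambda)\big(\|o-u\|^2-\lambda\|v-o\|^2\big)\le\lambda\|v-u\|^2.$$
Since $\|x-o\|^2=R^2/\rho^2\ge(1+\varepsilon)R^2$, the case $x=z$ follows.

For a probe,
$$\beta\|z-o\|^2+\alpha\|w-o\|^2=\|x-o\|^2+\alpha\beta\|z-w\|^2\ge(1+\varepsilon)R^2+\alpha\beta\|z\|^2/4.$$
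By (1) and (10), failure implies $\|w-o\|^2<(1+\frac{\varepsilon}{2\alpha})R^2+\beta\|z\|^2/8$. Subtracting gives
$$\|z-o\|^2\ge(1+\varepsilon/2)R^2+\alpha\|z\|^2/8.$$
Now use (10), the bound $(1+\varepsilon/2)^{-1/2}\le e^{-\varepsilon/6}$, and the projection inequality $\|z^+-u\|^2\le\|z-u\|^2-\operatorname{dist}(z,B)^2$. ∎

**Lemma C.2.** *Every proposal satisfies $\|w\|^2\le2N$. Suppose the auditor has been fed $n\ge1$ times. Let $V$ be the sum of $\|u_t\|^2$ over the tasks in which it was fed. Then*
$$N\le2V,\qquad\sum_{\rm feeds}\gamma^2\le(6\log_2n+13)N.$$

*Proof.* The first claim holds because job sizes are at most $2N$.

Consider a task with optimum $u$ in which $N$ is raised. Every raise in this task has $g\le\gamma^2\le\|u\|^2$, since the proposal was $0$ and $u\in B_r$. Let $G$ be the power of two in $(\|u\|^2,2\|u\|^2]$. As $g$ divides $G$, these raises cannot jump over a multiple of $G$.

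If a raise lands on a multiple of $G$, the new job has size $c>\|u\|^2$. It cannot be discarded during this task, because that requires a raise with $\gamma^2\ge c$. It cannot be closed during this task either: each feed reduces the squared distance from its vector to $u$ by at least $\gamma^2$, so its progress stays at most $\|u\|^2$. No further raise then occurs in the task. Thus the task increases $N$ by at most $G\le2\|u\|^2$, which proves $N\le2V$.

Attribute each raise to the job that it opens, and each other feed to the job that it advances. Every feed attributed to a job of size $c$ has $\gamma^2<c$, and together they total less than $3c$. Jobs of size $c$ open at distinct odd multiples of $c/2$, so there are at most $2N/c$ of them. Each size therefore contributes at most $6N$. At most $\log_2n+2$ sizes lie in $(N/n,2N]$, and all smaller sizes together contribute at most $N$. ∎

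A probe is made only when $\|z\|^2>8N$, so it has $\|w\|\le\|z\|/2$. By Lemma C.1, every step of Algorithm 1 therefore multiplies $\|z-u\|^2$ by at most $e^{-\varepsilon/6}$, where $u$ is the optimum in the step's last round.

### C.2 A restart implies a task boundary

Suppose a phase has so far met only one task, with optimum $u$. If $u=0$, then $z$ stays at $0$, there are no probes, and no restart occurs.

Otherwise, throughout block $i\ge2$ we have $\|z-u\|^2\le e^{-8(i-1)}\|u\|^2$. Hence $\|z\|\in[s_i/2,2s_i]$ and $\|z\|^2\ge\|u\|^2/2$. Every probe in the block has $\alpha\ge2^{-i}$. By Lemma C.1, $K/2$ failures would reduce $\|z-u\|^2$ by at least
$$\frac K2\cdot\frac{\varepsilon2^{-i}\|u\|^2}{48}\ge2^{-i-1}\|u\|^2>e^{-8(i-1)}\|u\|^2,$$
which is impossible.

So every phase that ends in a restart meets at least two tasks. Each task therefore meets at most three phases, counting the final one.

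### C.3 The cost of a phase

Let $\Lambda=\Lambda(J)$. Call $\|x_r-u_{t(r)}\|^2$ the *cost* of round $r$. Fix a phase, and let $V$ be the sum of $\|u_t\|^2$ over the tasks that meet it. We show that the phase costs $\lesssim\Lambda V/\varepsilon$.

*Early blocks ($i\le i_0$).* These contain at most $i_0K(\ell+1)\lesssim\Lambda/\varepsilon$ rounds and share one auditor. Lemma C.2 gives $\|w\|^2\le4V$ and $\sum_{\rm feeds}\gamma^2\lesssim JV$.

Regard a full round as having weight $\beta=1$. Every round then costs at most $3\beta^2\|z\|^2+15V$. Within a step, $z$ is constant until the final projection, and the $j$th probe has $\gamma_j^2\ge\varepsilon\beta_j\|z\|^2/24$. There are four kinds of round.

- **The first probe of a step.** Each step increases $\|z\|$ by at most $2\sqrt V$. Hence $\beta_1\|z\|\le2\beta_*\varepsilon i_0K\sqrt V\lesssim\sqrt V$.
- **Probe $j+1$.** Probe $j$ fed the auditor, and $\beta_{j+1}^2\|z\|^2=\beta_*\beta_j\|z\|^2\le24\beta_*\gamma_j^2/\varepsilon$.
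- **A full round after skipped probes.** Here $\|z\|^2\le8N\le16V$.
- **A full round after $\ell$ feeds.** For $j>i_0$ we have $\beta_j\ge\beta_*/2$, so $\sum_j\beta_j\ge1/(2\beta_*)$. Hence $\|z\|^2\le48\beta_*\sum_j\gamma_j^2/\varepsilon$.

Each feed is charged at most twice. Summing gives
$$\sum_{\text{early rounds}}\beta^2\|z\|^2\lesssim\frac{\Lambda V}{\varepsilon}+\frac{\beta_*JV}{\varepsilon}\lesssim\frac{\Lambda V}{\varepsilon}.\tag{11}$$
The early blocks thus have the claimed cost.

Call a block *complete* if all $K$ steps finish without a restart. If block $i_0$ is complete, it has more than $K/2$ full rounds, each with $\|z\|\ge s_{i_0}/2$. Then (11) yields
$$s_{i_0}^2\lesssim\Lambda V.\tag{12}$$

*Late blocks ($i>i_0$).* Let $V_i$ be the sum of $\|u_t\|^2$ over the tasks that meet block $i$. The block has at most $2K$ rounds, each with $\|x_r\|\le2s_i$. So it costs $\lesssim(s_i^2+V_i)/\varepsilon$.

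We claim that a complete late block satisfies
$$s_i^2\lesssim V_i.\tag{13}$$
If a probe was skipped, then $s_i^2/4\le8N\le16V_i$. Otherwise more than $K/2$ probes fed the block's auditor. Since $\beta\ge1/2$ and $2\alpha+\varepsilon\le3/J$, each had $\gamma^2\ge\varepsilon Js_i^2/192$. Their total is at least $Js_i^2/8$, and it is $\lesssim JV_i$ by Lemma C.2. This proves (13).

We now sum over three kinds of late block.

- **The incomplete block, if any.** Its predecessor is complete, so $s_i\le2s_{i-1}$. By (12) or (13), it costs $\lesssim\Lambda V/\varepsilon$.
- **Complete blocks meeting several tasks.** Each costs $\lesssim V_i/\varepsilon$ by (13). A task meets at most two such blocks, so together they cost $\lesssim V/\varepsilon$.
- **Complete blocks inside one task with optimum $u$.** These blocks are consecutive, and each has $s_i\lesssim\|u\|$ by (13). Thus $\|z-u\|^2$ starts at $\lesssim\|u\|^2$ and contracts by $e^{-\varepsilon/6}$ at least every two rounds. Also $\|x_r-z\|\lesssim2^{-i}\|u\|$ in block $i$. Together these blocks cost $\lesssim\|u\|^2/\varepsilon+K\|u\|^2\sum_i4^{-i}\lesssim\|u\|^2/\varepsilon$.

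The phase therefore costs $\lesssim\Lambda V/\varepsilon$.

### C.4 Completing the proof

By Sections C.2 and C.3,
$$\sum_r\|x_r-u_{t(r)}\|^2\lesssim\frac{\Lambda(J)}{\varepsilon}\sum_t\|u_t\|^2.$$
Assumptions 4.1–4.3 give
$$f_r(\phi_r)-f_r(u_{t(r)})\le\frac L2\|\phi_r-u_{t(r)}\|^2\le\frac L2\|x_r-u_{t(r)}\|^2.$$
Summing over rounds and dividing by $T$ proves the theorem. ∎
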